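\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}

\title{Concentration of generalized products of random vectors\\ from a pointwise inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Louart and Couillet showed that a mapping which varies like a product of $m$ jointly concentrated random vectors satisfies a concentration inequality with $m$ exponential regimes. We prove their theorem directly from the definition of concentration. The deviation of an observation is bounded, for every drawing, by a polynomial of degree $m$ in one random variable that has the same tail as the data. The $m$ regimes are the $m$ monomials of this polynomial. The proof uses no induction, truncation, Lipschitz extension or independent copy.
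\end{abstract}

\section*{Introduction}

A concentration of measure hypothesis on a random vector $Z$ controls all its Lipschitz observations, whatever the dependence between its entries. The model is $Z\sim\mathcal N(0,I_p)$, for which every $1$-Lipschitz $f:\R^p\to\R$ satisfies \cite{Led}
\[
 \forall t>0:\quad \PP\big(|f(Z)-\E[f(Z)]|\ge t\big)\le 2e^{-t^2/2}.
\]
Products are not Lipschitz, since their variations in one factor grow with the size of the other factors. The main theorem of Louart and Couillet \cite[Theorem 5.1]{LC} states that they concentrate nonetheless. If the observations of $(Z_1,\dots,Z_m)$ have tails of order $e^{-(t/\sigma)^q}$, then any mapping $\phi(Z_1,\dots,Z_m)$ that varies like a product has a tail made of $m$ regimes, with exponents $q,q/2,\dots,q/m$.

\medskip

The purpose of this note is to give a simpler proof of that theorem. For scalars, the origin of the regimes is clear. If each $Z_j$ lies within distance $T$ of $\mu_j>0$, then
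\[
 |Z_1\cdots Z_m-\mu_1\cdots\mu_m|\le(\mu_1+T)\cdots(\mu_m+T)-\mu_1\cdots\mu_m,
\]
and the monomial $T^l$ has tail exponent $q/l$ when $T$ has tail exponent $q$. In high dimension, a concentrated vector is generally far from every fixed point, but it is close to every set of probability $1/2$. We therefore measure the distance to the two sets on which the observation is below or above its median, and we add a penalty for reaching a point whose factors are large. The scalar picture then carries over to the general case.

\medskip

Inequalities with several regimes were obtained by Lata{\l}a \cite{Lat} for Gaussian chaoses, and by Adamczak and Wolff \cite{AW} under Sobolev-type inequalities. When only the concentration of Lipschitz observations is available, the usual method is to restrict the functional to a set where it is Lipschitz, chosen according to the deviation $t$. It appears in the work of Adamczak \cite{Ada}, of Bobkov, Nayar and Tetali \cite{BNT} and of Fresen \cite{Fre}, and inside a double induction in \cite{LC}. The closest later work is Louart's calculus for mappings with a random Lipschitz parameter \cite{Lou}. We compare these approaches with ours after the proof. Our ingredients are classical: the distance to a median level set goes back to L\'evy (see \cite[Chapter 1]{Led}), and the penalized distance is an infimum convolution of the kind used by McShane \cite{McS}.

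\medskip

We first fix the notations \textbf{(I)}, then state and prove the theorem \textbf{(II)}. The last section, which the proof does not use, recovers the Hanson-Wright inequality and the result on concentrated variations of \cite{LC} \textbf{(III)}.

\section{Basics and notations}

We keep the notations of \cite{LC}. Spaces, vectors, mappings and the parameters $\sigma,\mu_i$ may depend on an implicit index, typically a dimension. A \emph{constant} does not depend on this index. The exponent $q>0$ and the number of factors $m$ are constants. The quantities whose distribution appears in a statement are assumed measurable.

\begin{definition}[Concentrated vectors]\label{def}
A random vector $Z$ of a normed space $E$ satisfies $Z\propto\cE_q(\sigma)$ if there are constants $C,c>0$ such that, for every $1$-Lipschitz $f:E\to\R$, the variable $f(Z)$ is integrable and
\begin{equation}\label{eq:def}
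 \forall t>0:\quad \PP\big(|f(Z)-\E[f(Z)]|\ge t\big)\le Ce^{-(t/c\sigma)^q}.
\end{equation}
We write $Z\propto\max_l\cE_{q_l}(\sigma_l)$, or $Z\propto\sum_l\cE_{q_l}(\sigma_l)$, when the same holds with $C\max_le^{-(t/c\sigma_l)^{q_l}}$ on the right-hand side.
\end{definition}

We write $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$. Given $\mu_1,\dots,\mu_m>0$, we set
\[
 \mu^{(k)}=\max_{J\subset[m],\ |J|=k}\ \prod_{j\in J}\mu_j,\qquad \mu^{(0)}=1.
\]

\section{Concentration of generalized products}

\begin{theorem}[Generalized products, {\cite[Theorem 5.1]{LC}}]\label{main}
Consider:
\begin{itemize}
\item normed spaces $(E_i,\|\cdot\|_i)$, $i\in[m]$, each with an additional semi-norm $\|\cdot\|_i'$, and their product $E$, normed by $\|z\|=\max_i\|z_i\|_i$;
\item a random vector $Z=(Z_1,\dots,Z_m)\propto\cE_q(\sigma)$ of $E$, with constants $C,c$, and numbers $\mu_1,\dots,\mu_m>0$ such that
\begin{equation}\label{eq:norms}
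 \forall i\in[m],\ \forall t>0:\quad \PP\big(\|Z_i\|_i'\ge\mu_i+t\big)\le Ce^{-(t/c\sigma)^q};
\end{equation}
\item a normed space $F$ and a mapping $\phi:E\to F$ such that, whenever $z,z'\in E$ differ only in their $i$-th coordinate,
\begin{equation}\label{eq:var}
 \|\phi(z)-\phi(z')\|\le\|z_i-z_i'\|_i\prod_{j\ne i}\max(\|z_j\|_j',\mu_j).
\end{equation}
\end{itemize}
Then $\phi(Z)\propto\max_{l\in[m]}\cE_{q/l}\big(\sigma^l\mu^{(m-l)}\big)$. More precisely, there are $C',c'>0$ depending only on $C,c,q,m$ such that, for every $1$-Lipschitz $f:F\to\R$ and every $t>0$,
\begin{equation}\label{eq:main}
 \PP\big(|f(\phi(Z))-\E[f(\phi(Z))]|\ge t\big)\le C'\max_{l\in[m]}\exp\left(-\Big(\frac{t}{(c'\sigma)^l\mu^{(m-l)}}\Big)^{q/l}\right).
\end{equation}
\end{theorem}

These hypotheses are slightly weaker than those of \cite{LC}. There, $\mu_i\ge\E[\|Z_i\|_i']$ and $Z$ is also concentrated for the semi-norm $\max_i\|z_i\|_i'$, or, in a variant, each $\|Z_i\|_i'$ is concentrated around $\mu_i$. Either assumption gives \eqref{eq:norms}. The further assumption of \cite{LC} that $\mu_i$ is at least of order $\sigma$ is not needed.

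\begin{proof}
Set $g=f\circ\phi$ and, for $z\in E$ and $s\ge0$,
\[
 N(z)=\max_{j\in[m]}\big(\|z_j\|_j'-\mu_j\big)_+,\qquad \omega(s)=s\sum_{i=1}^m\prod_{j\ne i}(\mu_j+s).
\]
Given $z,a\in E$, go from $z$ to $a$ by changing one coordinate at a time. The $j$-th coordinate is always $z_j$ or $a_j$, so the $j$-th factor in \eqref{eq:var} never exceeds $\mu_j+N(z)+N(a)$. Summing the $m$ increments gives
\begin{equation}\label{eq:two}
 |g(z)-g(a)|\le\omega\big(N(z)+\|z-a\|+N(a)\big).
\end{equation}

Let $M$ be a median of $g(Z)$, let $A_+=\{g\le M\}$ and $A_-=\{g\ge M\}$, and define
\[
 h_\pm(z)=\inf_{a\in A_\pm}\big(\|z-a\|+N(a)\big),\qquad T=N(Z)+\max_\pm\big|h_\pm(Z)-\E[h_\pm(Z)]\big|.
\]
The two functions $h_\pm$ are $1$-Lipschitz, as infima of nonnegative $1$-Lipschitz functions. Hence \eqref{eq:def} and \eqref{eq:norms} give
\begin{equation}\label{eq:T}
 \forall s>0:\quad\PP(T\ge 2s)\le(m+2)Ce^{-(s/c\sigma)^q}.
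\end{equation}
By integration, $\tau:=\E[T^m]^{1/m}\le K\sigma$, where $K^m=(m+2)C(2c)^m\Gamma(1+m/q)$.

On $A_\pm$ we have $h_\pm\le N$ (take $a=z$). Thus $T\ge\E[h_\pm(Z)]$ on the event $\{Z\in A_\pm\}$, whose probability is at least $1/2$, and so $\E[h_\pm(Z)]\le2\E[T]\le2\tau$. Since $\omega$ is continuous and increasing, taking the infimum over $a\in A_\pm$ in \eqref{eq:two} yields the pointwise inequality
\begin{equation}\label{eq:key}
 \boxed{\ \pm\big(g(Z)-M\big)\le\omega\big(N(Z)+h_\pm(Z)\big)\le\omega(T+2\tau).\ }
\end{equation}

It remains to read \eqref{eq:main} from this inequality. The coefficients of $\omega$ are nonnegative and $\E[(T+2\tau)^l]\le(3\tau)^l$ for $0<l\le m$. So $g(Z)$ is integrable, $|\E[g(Z)]-M|\le\omega(3\tau)$, and $|g(Z)-\E[g(Z)]|\le2\omega(T+3\tau)$. Writing $t=2\omega(s)$, we obtain
\begin{equation}\label{eq:tail}
 \PP\big(|g(Z)-\E[g(Z)]|\ge t\big)\le\PP(T\ge s-3K\sigma)\le C'e^{-(s/4c\sigma)^q},
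\end{equation}
with $C'=\max\big((m+2)C,e^{(3K/2c)^q}\big)$. Indeed, the last bound follows from \eqref{eq:T} if $s\ge6K\sigma$, and is at least $1$ otherwise. Finally, $\omega(s)$ expands into $m2^{m-1}$ terms $s^l\prod_{j\in J}\mu_j$ with $l\in[m]$ and $|J|=m-l$. Therefore $t\le m2^m\mu^{(m-l)}s^l$ for some $l\in[m]$, and \eqref{eq:tail} gives \eqref{eq:main} with $c'=m2^{m+2}c$.
\end{proof}

The two other forms of concentration considered in \cite{LC} come with this proof. The bound around a median follows from \eqref{eq:key} in the same way, and the bound with an independent copy follows from \eqref{eq:main} by the triangle inequality.

\begin{remark}[Comparison with earlier proofs]
The proof in \cite{LC} is an induction on $m$. Each step calls a theorem on mappings with concentrated variations. That theorem is proved by a second induction, on the number of regimes, with conditioning and truncation, after a study of the thresholds at which the regimes cross.

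In \cite{Lou}, mappings with a random Lipschitz parameter are treated through operations on concentration functions. The 2024 versions use the parallel product. The current one uses an extension estimate and the geometric Hardy transform, and bounds the difference between two independent copies \cite[Theorem 3.6]{Lou}. These results cover general tails and are finer than ours in their dependence on the number of factors. To reach \eqref{eq:main} from them, one still has to evaluate the resulting concentration function and to center at the expectation.

The shortest earlier route we know is to specialize the restriction and extension method (\cite[Section 6]{BNT}, \cite[Section 2.1]{Fre}). Like ours, it starts with a telescoping sum and ends by expanding a product. In between, for each $t$, one chooses a level $s$, restricts $g$ to $\{N\le s\}$, extends the restriction to $E$, and adds the probability that the extension differs from $g$. The center of the extension depends on $t$, so it must be compared with a fixed center or removed with an independent copy. The resulting multi-regime tail is then integrated to reach the expectation. That route is not long, but these operations are all absent above. The two functions $h_\pm$ serve for every $t$, the centering consists in taking the expectation of \eqref{eq:key}, and the only tail ever estimated or integrated is the single-regime tail of $T$.
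\end{remark}

\begin{remark}[Moments]
The derivation of \eqref{eq:key} needs only $\tau<\infty$, so it also applies without exponential tails. Let $r\ge1$. In place of \eqref{eq:def} and \eqref{eq:norms}, assume that $N(Z)$ and all the centered $1$-Lipschitz observations of $Z$ have $L^{mr}$ norm at most $\sigma$. Then $\tau\le\|T\|_{L^{mr}}\le3\sigma$, and Minkowski's inequality gives
\[
 \big\|g(Z)-\E[g(Z)]\big\|_{L^r}\le2\,\|\omega(T+2\tau)\|_{L^r}\le2\,\omega(9\sigma).
\]
Under the same assumption, truncating at each level and applying Markov's inequality gives a tail of order $t^{-r}$, which is not enough to bound the $r$-th moment.
\end{remark}

\section{Hanson-Wright inequality and concentrated variations}

The case $m=2$ of Theorem~\ref{main} contains the matrix Hanson-Wright inequality of \cite[Proposition 6.1]{LC}. We recall the deduction, which follows the one given there.

\begin{example}[Hanson-Wright]
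Let $X,Y$ be $p\times n$ random matrices with $(X,Y)\propto\cE_2(1)$ for the Frobenius norm and $\|\E[X]\|_F,\|\E[Y]\|_F\le O(1)$. Let $A$ and $B$ be deterministic square matrices of sizes $p$ and $n$, with spectral norm $\|A\|=1$ and $\|B\|_F\le1$. The mapping $\phi(X,Y)=\tr(BY^TAX)$ satisfies \eqref{eq:var} with the $1$-Lipschitz semi-norms $\|X\|_1'=\|AXB\|_F$ and $\|Y\|_2'=\|A^TYB^T\|_F$. Summing $\E[(u^TXv)^2]\le O(\|u\|^2\|v\|^2)$ over the rows $u^T$ of $A$ and the columns $v$ of $B$ gives $\E[\|AXB\|_F^2]\le O(\|A\|_F^2)$, and similarly for $Y$. We can thus take $\mu_1=\mu_2$ of order $\|A\|_F$. By homogeneity, for every $A\neq0$,
\[
 \tr(BY^TAX)\propto\cE_2(\|A\|_F)+\cE_1(\|A\|).
\]
\end{example}

The applications of \cite{LC} to $XDY^T$ and to the resolvent call the intermediate theorem on concentrated variations, which our proof has bypassed. That theorem follows from the same argument with another choice of $N$ and $\omega$, and no ordering of the regimes is required.\footnote{In \cite{LC}, the Lipschitz parameter is a random variable $V$ such that $\|\phi(Z)-\phi(Z')\|\le V\|Z-Z'\|$ for an independent copy $Z'$. We take it of the form $\max(V(Z),V(Z'))$, as in \cite{Lou}. Some such restriction is necessary: for $Z\sim\mathcal N(0,I_p)$ and $\phi(z)=\sqrt p\,z_1$, the ratio $|\phi(Z)-\phi(Z')|/\|Z-Z'\|$ is sub-Gaussian uniformly in $p$, whereas $\phi(Z)$ has variance $p$.}

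\begin{proposition}[Concentrated variations]
Let $E,F$ be normed spaces and let $Z\propto\cE_q(\sigma)$ in $E$, with constants $C,c$. Let $k\ge1$ and $q_1,\dots,q_k>0$ be constants, and let $\sigma_0,\dots,\sigma_k>0$. Assume that $\phi:E\to F$ and $V:E\to\R_+$ satisfy, for all $z,a\in E$ and $t>0$,
\begin{gather*}
 \|\phi(z)-\phi(a)\|\le\max\big(V(z),V(a)\big)\|z-a\|,\\
 \PP\big(V(Z)\ge\sigma_0+t\big)\le C\max_{l\in[k]}e^{-(t/c\sigma_l)^{q_l}}.
\end{gather*}
Then
\[
 \phi(Z)\propto\cE_q(\sigma\sigma_0)+\sum_{l=1}^k\cE_{\frac{qq_l}{q+q_l}}(\sigma\sigma_l).
\]
\end{proposition}

\begin{proof}
Set
\[
 v(s)=\sum_{l=1}^kc\sigma_l\Big(\frac{s}{c\sigma}\Big)^{q/q_l},\qquad N=v^{-1}\big((V-\sigma_0)_+\big),\qquad\omega(s)=s\big(\sigma_0+v(s)\big).
\]
Then $\PP(N(Z)\ge s)\le Ce^{-(s/c\sigma)^q}$ for $s>0$. Since $V\le\sigma_0+v(N)$, inequality \eqref{eq:two} holds for $g=f\circ\phi$, for any $1$-Lipschitz $f$. From \eqref{eq:two} to \eqref{eq:tail}, the only property of $\omega$ that we used is that it is a positive combination of powers $s^\gamma$ with $0<\gamma\le m$. Taking an integer $m\ge1+\max_lq/q_l$, we thus get \eqref{eq:tail} for $t=2\omega(s)$. One of the $k+1$ terms of $\omega(s)$ is at least $t'=t/(2k+2)$. Hence either $s\ge t'/\sigma_0$, or $s/c\sigma\ge(t'/c^2\sigma\sigma_l)^{q_l/(q+q_l)}$ for some $l\in[k]$. Inserting these bounds in \eqref{eq:tail} gives the result.
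\end{proof}

\section*{Conclusion}

The concentration of a generalized product rests on two facts: the deterministic inequality \eqref{eq:two}, and a tail bound on the excess $N(Z)$. Once they are known, the deviations are dominated by $\omega(T+2\tau)$, where $T$ has a single exponential regime. To treat another functional in this way, it is enough to find a suitable pair $(N,\omega)$, and the regimes can then be read from the terms of $\omega$.

\end{document}
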